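# What Does a Multi-Step Attack Do When ReLU Gates Switch?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper solves the dynamics of the multi-step adversarial attack on a ReLU network without assuming that the gating states stay fixed. An attack with $m$ steps of size $\alpha$ may switch gates at a constant fraction of its steps. We prove that it nevertheless splits into a number of phases that is bounded independently of $m$. Up to an error $O(\alpha)$, each phase is a fixed-gate attack restricted to a subspace, and it obeys the spectral formula of Cheng et al. [1] with a projected Hessian. This holds for arbitrary weights, biases and inputs, and for all analytic losses with bounded Hessian, including softmax cross-entropy. For binary cross-entropy and the multi-category margin loss, we further prove that the attack stays within $O(\alpha)$ of an exact continuous-time attack, which has a closed form with no Taylor remainder. The order $\alpha$ is optimal.

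## 1 Introduction

Adversarial training [3] fits a network to inputs perturbed by a multi-step gradient attack. To understand the training, one must first understand the perturbation. The main theorem of Cheng et al. [1] writes it as

$$\delta^{(m)}=\sum_i\frac{(1+\alpha\lambda_i)^m-1}{\lambda_i}\gamma_iv_i+\text{Taylor remainder},\tag{1}$$

where $(\lambda_i,v_i)$ are the eigenpairs of the input Hessian and $\gamma_i$ are the coordinates of the gradient. They assume that the attack leaves the gating states essentially unchanged, because they regard the changes as too irregular to analyze. Without that assumption, Eq. (1) can be wrong at leading order, even with two neurons.

This paper removes the assumption. The obstacle is that an attack zigzags across the ridges of the loss, so the number of gate switches grows with $m$. Charging an error $O(\alpha)$ to each switch gives nothing. We show that the switches can be grouped, and reach three conclusions.

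(1) Every attack consists of boundedly many phases. The neurons that switch within a phase have pre-activations of size $O(\alpha)$ throughout it, and Eq. (1) holds once their gradients are projected away.

(2) For binary cross-entropy and the margin loss, the attack follows an exact polygonal solution with error $O(\alpha)$. No convexity, transversality or genericity is needed.

(3) For binary cross-entropy, the factor by which the attack reweights a training sample has a closed form. It agrees with the exponential factor of [1] to first order, and then saturates.

The main contributions are Theorems 1 and 2. All proofs are in the appendix.

## 2 Related work

Eq. (1) is from [1], whose published version [2] also derives approximate dynamics in a simplified setting. For networks with random weights, approximate linearity near an input was proved and used in [4, 5, 6]. Those results do not address a given trained network.

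The attack is a subgradient method. For such methods, convergence to the solution set of a differential inclusion is known without a rate [7, 8], and motion along a discontinuity is the sliding mode of Filippov [9]. Error rates for Euler's method usually rest on Lipschitz or one-sided Lipschitz conditions [10, 11], which ReLU networks violate in general.

Two lines of work are closest to this paper. Sharifnassab, Tsitsiklis and Golestani [12] proved that the descent flow of a *convex* function with finitely many affine pieces has bounded sensitivity to cumulative perturbations. This gives $O(\alpha)$ tracking in the convex case. Lai and Song [13] and Chzhen and Schechtman [14] followed subgradient iterates along the strata of nonconvex definable functions. Their function class is much larger than ours, and their goals are convergence and stationarity. In [14, Theorem 2], the distance to the selected stratum is bounded by a power of the step size with exponent below one, and switching between strata contributes a term to the rate.

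For ReLU attacks, we obtain exponent one and a number of phases independent of the step size. We know of no earlier result of this kind without convexity or nondegeneracy assumptions.

The proof borrows several ideas. Induction combined with radial projection is familiar from Sinai's bound for billiards in a polyhedral angle [15]. Using a function divided by a power of the radius as a control quantity comes from work on the gradient conjecture [16]. We also use Cartesian trees [17], Gabrielov's finiteness theorem [18] and Hoffman's error bound [19].

## 3 Explaining perturbations and training under switching gates

Consider a feed-forward network with input $x\in\mathbb R^n$. The pre-activation $h_e(x)$ of neuron $e$ is an affine function of $x$ and of the outputs $\mathrm{ReLU}(h_{e'})$ of earlier neurons. The output $z(x)\in\mathbb R^c$ is an affine function of $x$ and of all neuron outputs. This covers convolutions, skip connections and max-pooling.

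The gating state $\sigma(x)$ has $\sigma_e=1$ if $h_e(x)>0$, and $\sigma_e=0$ otherwise. Freezing the gates at a state $\sigma$ gives affine maps $h_e^\sigma$ and $z^\sigma$. Let $J_\sigma$ be the Jacobian of $z^\sigma$. For a loss $\ell:\mathbb R^c\to\mathbb R$, put $L^\sigma=\ell\circ z^\sigma$. Back-propagation returns $g_x=\nabla L^{\sigma(x)}(x)$ and $H_x=\nabla^2L^{\sigma(x)}(x)$.

As in [1], the attack is

$$x_0=x,\qquad x_{k+1}=x_k+\alpha g_{x_k},\qquad \delta^{(k)}=x_k-x.\tag{2}$$

### 3.1 Analysis of the multi-step attack

**Assumption 1.** The loss $\ell$ is real analytic and has a bounded Hessian.

Softmax and sigmoid cross-entropy, the squared loss and linear losses all qualify. Nothing is assumed about the network.

For a nonempty set $I$ of gating states, let $E(I)$ be the set of neurons on which they disagree. Let $P_I$ be the orthogonal projector onto

$$\{v:\ \nabla h_e^\sigma\cdot v=0\text{ for all }e\in E(I)\},\qquad \sigma\in I.\tag{3}$$

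Appendix B shows that neither this subspace nor $J_\sigma P_I$ depends on the choice of $\sigma\in I$.

**Theorem 1 (Dynamics of the $m$-step attack with switching gates).** *Fix the weights, a loss satisfying Assumption 1, a strength $\beta$, and an upper bound on $\|z(x)\|$. There are constants $N,K,K_3$ such that the following holds for all biases and inputs obeying that bound, and all $\alpha,m$ with $\alpha m\le\beta$.*

*The steps split as $0=k_0<\dots<k_l=m$ with $l\le N$. For each phase $[a,b]=[k_{j-1},k_j]$, put $I=\{\sigma(x_a),\dots,\sigma(x_b)\}$, $P=P_I$ and $\sigma=\sigma(x_a)$.*

*(i) For all $e\in E(I)$ and $k\in[a,b]$, we have $|h_e(x_k)|\le K\alpha$.*

*(ii) Define $\bar x_0=x$ and, on each phase, $\bar x_{k+1}=\bar x_k+\alpha P\nabla L^\sigma(\bar x_k)$ for $a\le k<b$. Then $\|x_k-\bar x_k\|\le K\alpha$ for all $k\le m$.*

*(iii) Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $PH_{x_a}P$, and let $\gamma_i=v_i^TPg_{x_a}$. For $k\in[a,b]$,*

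$$\delta^{(k)}-\delta^{(a)}=\sum_i\frac{(1+\alpha\lambda_i)^{k-a}-1}{\lambda_i}\gamma_iv_i+\mathcal R_k,\qquad Pg_{x_k}=\sum_i(1+\alpha\lambda_i)^{k-a}\gamma_iv_i+\mathcal R'_k.\tag{4}$$

*The quotient means $\alpha(k-a)$ when $\lambda_i=0$. With $d_k=\max_{a\le j\le k}\|x_j-x_a\|$,*

$$\|\mathcal R_k\|\le K\alpha+K_3\,\alpha(k-a)\,d_k^2,\qquad \|\mathcal R_k'\|\le K\alpha+K_3d_k^2.$$

*If $\ell$ is a polynomial of degree at most two, then $K_3=0$.*

Theorem 1 gives two conclusions.

**(C. 1)** At fixed strength $\beta=\alpha m$, all gate switches together cost only $O(1/m)$, once at most $N$ projectors are inserted.

**(C. 2)** The directions that the attack strengthens are the top eigenvectors of $PHP$. They may differ from those of $H$, and they change between phases.

The phases in Theorem 1 are read off from the attack. For two standard losses we can compare the attack with an object defined by the network alone. Let $z$ be a scalar score that the attacker increases.

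- For binary cross-entropy, $z$ is the logit multiplied by minus the label, and $\ell(z)=\log(1+\exp z)$. Put $\phi(z)=z-\exp(-z)$.
- For the margin loss, $z$ is the largest wrong logit minus the true logit, and $\ell(z)=z$. This score is itself the output of a ReLU network. Put $\phi(z)=z$.

In both cases $\phi'=1/\ell'$. Write $w_\sigma=\nabla z^\sigma$, and let

$$\Omega_\sigma=\{x:(2\sigma_e-1)h^\sigma_e(x)\ge0\text{ for all }e\}$$

be the closed polyhedron on which the state $\sigma$ is valid.

An *ascent polygon* is a continuous path $Y$ with $Y(0)=x$ that consists of finitely many constant-velocity segments. For each segment there must be a set $I$ such that the segment lies in $\bigcap_{\sigma\in I}\Omega_\sigma$ and its velocity is

$$\bar w=P_Iw_\sigma\in\operatorname{conv}\{w_{\sigma'}:\sigma'\in I\},\qquad\sigma\in I.$$

An *exact attack* is $X(t)=Y(s(t))$, where $\dot s=\ell'(z(Y(s)))$ and $s(0)=0$. It solves the continuous-time version of Eq. (2), namely $\dot X\in\operatorname{conv}\{\nabla L^\sigma(X):X\in\Omega_\sigma\}$.

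**Theorem 2 (Closed form and the infinite-step attack).** *For these two losses there are $N,K$, depending only on the weights, with the following property. For all biases and every input $x$ there is $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and all $m$, some exact attack with at most $N$ segments satisfies*

$$\max_{k\le m}\|x_k-X(k\alpha)\|\le K(1+\beta)\alpha,\qquad\beta=\alpha m.\tag{5}$$

*For the margin loss the factor $1+\beta$ can be omitted. If $X$ spends time $\beta_j$ on the segment of $Y$ with velocity $\bar w_j$, then*

$$X(\beta)-x=\sum_{j:\,\bar w_j\ne0}\frac{z_j-z_{j-1}}{\|\bar w_j\|^2}\,\bar w_j,\qquad z_0=z(x),\quad \phi(z_j)=\phi(z_{j-1})+\beta_j\|\bar w_j\|^2.\tag{6}$$

*As $m\to\infty$ with $\beta$ fixed, every limit point of $\delta^{(m)}$ is exactly of the form (6).*

**(C. 3)** Whenever the exact attack is unique, the infinite-step perturbation exists, equals Eq. (6), and is approached at rate $O(1/m)$.

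• *Sharpness of Theorems 1 and 2.* Take $\ell(z)=z$ and the two-neuron network

$$z=4x_{(1)}-|x_{(2)}|-2\,\mathrm{ReLU}\big(x_{(1)}-|x_{(2)}|\big),\qquad |x_{(2)}|=2\,\mathrm{ReLU}(x_{(2)})-x_{(2)}.$$

Start at $x=(-4,0)$ with $\alpha=2/m$. The gradient alternates between $(4,1)$ and $(4,-1)$, so

$$x_k=\big(-4+4k\alpha,\ \alpha\,(k\bmod2)\big)$$

until the second neuron turns on at $k^*=\lfloor m/2\rfloor+1$. From then on the gradient is $(2,1)$ if $k^*$ is odd, and $(2,-1)$ if $k^*$ is even. This shows three things.

- There are about $m/2$ gate switches, and $\delta^{(m)}=(6,\pm1)+O(\alpha)$. Eq. (1) would give $(8,2)$ with zero Taylor remainder.
- The order $\alpha$ is optimal. For large $m$, some phase or segment contains three consecutive zigzag points, and constant-velocity motion misses one of them by at least $\alpha/2$.
- The sign depends on $m\bmod4$. Hence the exact attack in Theorem 2 must be allowed to depend on $m$.

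**The $\ell_2$ attack.** This attack takes steps $\alpha g_{x_k}/\|g_{x_k}\|$ and stops if the gradient vanishes. It was approximated in [1] by rescaling the final perturbation. Here it can be treated directly.

**Corollary 1 (Normalized attack).** *Under Assumption 1, if $\|g_{x_k}\|\ge g_0>0$ along the $\ell_2$ attack, then Theorem 1(i) and (ii) hold with step sizes $\alpha/\|g_{x_k}\|$ and with constants that also depend on $g_0$. For the losses of Theorem 2, no lower bound is needed: for small $\alpha$ and every $m$, the iterates lie within $K\alpha$ of an ascent polygon with at most $N$ segments, where $N,K$ depend only on the weights.*

### 3.2 Consequences for adversarial training

For binary cross-entropy, the gradient of the loss with respect to the parameters $\theta$ is $\ell'(z)\,\partial z/\partial\theta$. Thus $\ell'(z)$ is the weight of the sample. In [1], the attack multiplies this weight by $\exp(\mathcal A)$, where $\mathcal A=\beta\ell''(z_0)\|w_{\sigma(x)}\|^2$.

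**Corollary 2 (Reweighting of a sample).** *In Theorem 2 with binary cross-entropy, let $\mathcal E=\sum_j\beta_j\|\bar w_j\|^2$, and let $W$ be the Lambert function. Then*

$$\frac{\ell'(z(x_m))}{\ell'(z_0)}=\frac{1+\exp(-z_0)}{1+W\big(\exp(-\phi(z_0)-\mathcal E)\big)}\cdot\exp\big(O((1+\beta)\alpha)\big).\tag{7}$$

**(C. 4)** The logarithm of the fraction on the right is $\ell''(z_0)\mathcal E+O(\mathcal E^2)$, which recovers $\mathcal A$ for weak attacks with fixed gates. The fraction never exceeds $1+\exp(-z_0)$, and it depends on the gradients only through their projections $\bar w_j$.

**(C. 5)** The other factor, $\partial z/\partial\theta$, need not settle even when the perturbation does. In the example above with $\beta=1/2$, we have $\delta^{(m)}\to(2,0)$. Yet the derivative of $z$ at $x_m$ with respect to the first neuron's bias is $-2$ for odd $m$ and $0$ for even $m$.

## 4 A unified view of previous findings

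• Eq. (1) is the case of Theorem 1(iii) in which no gate switches. There is then one phase, $P$ is the identity, and the terms $K\alpha$ do not arise.

• Cheng et al. [1] concluded that the perturbation grows exponentially with the attack strength. For binary cross-entropy, Eq. (6) shows that this describes only the start of the attack. With fixed gates, $z_1=\phi^{-1}(\phi(z_0)+\beta\|w_\sigma\|^2)$ grows linearly for large $\beta$. In particular, the Taylor remainder in Eq. (1) does not vanish as $\alpha\to0$.

• The convex setting of [12] corresponds to a concave score with $\ell(z)=z$, where the flow is nonexpansive. Theorem 2 shows that, for small steps, $O(\alpha)$ tracking for all time persists without concavity, even when the flow branches.

## 5 Conclusion and discussion

The multi-step attack on any ReLU network is a bounded concatenation of projected fixed-gate attacks, up to an error of optimal order $\alpha$.

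The result has limits. The constants come from an induction over gating states and may be enormous. Comparison with an exact continuous-time attack is proved only for the two losses of Theorem 2, while softmax cross-entropy is covered by Theorem 1. As in [1], the iterates are not projected onto a norm ball. The sign-gradient attack is not covered.

## Appendix A. Bounding the number of phases

Two published results are used in the appendices.

- **Gabrielov [18].** Let $f$ be real analytic near $[-1,1]\times\mathcal Z$, where $\mathcal Z$ is a closed ball. Then the number of connected components of $\{t\in[-1,1]:f(t,\zeta)=0\}$ is bounded uniformly in $\zeta\in\mathcal Z$.
- **Hoffman [19].** For each matrix $\mathsf A$ there is $C$ such that, whenever $\mathsf A\tau\le\mathsf b$ is solvable, every $\tau$ lies within $C\|(\mathsf A\tau-\mathsf b)_+\|$ of a solution.

We write $\hat y=y/\|y\|$. Intervals of indices consist of integers, and consecutive intervals share an endpoint.

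Let $(Z_i)_{i\in S}$ be $M$ affine maps $\mathbb R^n\to\mathbb R^{c'}$ with linear parts $A_i$, and put $G=\max(1,\max_i\|A_i\|)$. For nonempty $I\subseteq S$, let $P_I$ be the orthogonal projector onto $\bigcap_{i,j\in I}\ker(A_i-A_j)$. Define

$$B_I=P_IA_i^T\quad(\text{the same for all }i\in I),\qquad \Delta_I(x)=\max_{i,j\in I}\|Z_i(x)-Z_j(x)\|.$$

By equivalence of norms,

$$\|y-P_Iy\|\le C\max_{i,j\in I}\|(A_i-A_j)y\|.\tag{8}$$

An *$\varepsilon$-chain* is a sequence $(x_k,i_k)_{k=0}^m$ with

$$x_{k+1}=x_k+A_{i_k}^Tq_k,\qquad\|x_{k+1}-x_k\|\le\varepsilon,\qquad\|Z_{i_{k+1}}(x_k)-Z_{i_k}(x_k)\|\le\varepsilon.$$

We consider two types. Let $\pi$ select the first $c$ coordinates.

- *Type A.* Here $q_k=\alpha_k\pi^T\nabla\ell(\zeta_k)$, where $\zeta_k=\pi Z_{i_k}(x_k)$ stays in a fixed closed ball $\mathcal Z$. The loss satisfies Assumption 1, $0<\alpha_k\le\varepsilon$, and $\sum\alpha_k\le\beta$.
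- *Type B.* All $q_k$ are positive multiples of one vector.

Put $I[a,b]=\{i_a,\dots,i_b\}$. Call $[a,b]$ *$K$-tight* if $\Delta_{I[a,b]}(x_k)\le K\varepsilon$ for all $k\in[a,b]$. Single steps are $(1+2G)$-tight, and subintervals of $K$-tight intervals are $K$-tight. On a $K$-tight interval with $I=I[a,b]$,

$$x_b-x_a=B_I\sum_{k=a}^{b-1}q_k+O(K\varepsilon).\tag{9}$$

Indeed, the first term equals $P_I(x_b-x_a)$, and Eq. (8) bounds the rest.

**Lemma 1 (Bounded turning).** *For $0<\eta<1/2$ there are finitely many linear forms on $\mathbb R^{c'}$ and a constant $C$ with the following properties. Call a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of every form a cell. Cells are closed under addition and positive scaling.*

*(a) If $q,q'$ lie in one cell, then for each $I$ the vectors $B_Iq,B_Iq'$ are either both zero, or both nonzero with directions at distance at most $\eta$.*

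*(b) Let $y_0,\dots,y_l\ne0$, let $i_{j-1},i_j\in I_j$, and let $q_1,\dots,q_l$ lie in one cell. Suppose that $\kappa\le1/2$ and, for all $j$,*

$$\|y-P_{I_j}y\|\le\kappa\|y\|\ \text{ for }y\in\{y_{j-1},y_j\},\qquad\|y_j-y_{j-1}-B_{I_j}q_j\|\le\kappa\max(\|y_{j-1}\|,\|y_j\|).$$

*Then $\sum_j\|\hat y_j-\hat y_{j-1}\|^2\le2^{M+2}(1+\eta l)+C\kappa l$.*

*Proof.* (a) Take the forms $q\mapsto w\cdot B_Iq$, where $w$ runs through a finite $\eta/2$-net of the unit sphere. Every nonzero vector has nonzero product with some $w$. If unit vectors $u,u'$ are more than $\eta$ apart, a net point nearest to the direction of $u-u'$ satisfies $w\cdot u>0>w\cdot u'$.

(b) Fix a representative $\bar q$ of each cell. Constants may depend on these finitely many choices. For the cell in question, put $v_I=B_I\bar q$ and

$$\chi(t)=\max(-1,\min(1,t)),\qquad\Psi(t)=\sum_{I:\,v_I\ne0}\chi(t/\|v_I\|).$$

The function $\Psi$ is nondecreasing and Lipschitz, and $|\Psi|\le2^M$.

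Let $\psi_j=\bar q\cdot A_{i_j}\hat y_j$. Fix $j$ and write $v=v_{I_j}$. The first hypothesis gives $\psi_{j-1}=v\cdot\hat y_{j-1}+O(\kappa)$ and $\psi_j=v\cdot\hat y_j+O(\kappa)$. By the second, we can move the longer of $y_{j-1},y_j$ to obtain nonzero $y^-,y^+$ with $w:=y^+-y^-=B_{I_j}q_j$. This changes its direction by at most $2\kappa$. With $d=\|\hat y^+-\hat y^-\|$, we claim that

$$\Psi(v\cdot\hat y^+)-\Psi(v\cdot\hat y^-)\ge\tfrac12d^2-2^M\eta.\tag{10}$$

If $v=0$, then $w=0$ and the claim holds. Otherwise put $\omega^\pm=\hat v\cdot\hat y^\pm$. We have

$$w\cdot(\hat y^+-\hat y^-)=\tfrac12(\|y^+\|+\|y^-\|)d^2\ge\tfrac12\|w\|d^2.$$

Since $\|\hat w-\hat v\|\le\eta$, the term of $\Psi$ indexed by $I_j$ changes by $\omega^+-\omega^-\ge d^2/2-2\eta$. If $\omega^+\ge\omega^-$, no other term decreases.

Suppose that $\omega^+<\omega^-$. Then

$$(1-\eta)\|w\|\le\hat v\cdot w=\|y^+\|\omega^+-\|y^-\|\omega^-<(\|y^+\|-\|y^-\|)\,\omega$$

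for both $\omega=\omega^+$ and $\omega=\omega^-$. Hence $|\omega^\pm|>1-\eta$. The two numbers differ by at most $2\eta$, so they have the same sign. Since $\chi(t)-\chi((1-\eta)t)\le\eta$ for $t\ge0$, each of the at most $2^M-2$ other terms loses at most $\eta$. This proves Eq. (10).

It follows that

$$\Psi(\psi_j)-\Psi(\psi_{j-1})\ge\tfrac12\|\hat y_j-\hat y_{j-1}\|^2-2^M\eta-C\kappa.$$

Summing over $j$ finishes the proof. ∎

**Lemma 2 (Boundedly many phases).** *Every $\varepsilon$-chain of type A or B splits into at most $N$ consecutive $K$-tight intervals. The constants depend only on the matrices $A_i$ and, for type A, on $\ell,\beta,\mathcal Z$.*

*Proof.* We use induction on $M$. The case $M=1$ is trivial, so let $M\ge2$. By the induction hypothesis there are $N'$ and $K'\ge1+2G$ such that every $[a,b]$ with $I[a,b-1]\ne S$ splits into at most $N'$ intervals that are $K'$-tight. Below, "tight" means $K'$-tight.

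A *block* is an interval with $I[a,b]=S\ne I[a,b-1]$. Every interval splits greedily into consecutive blocks and a remainder that misses an element of $S$. Each of these is a union of at most $N'$ tight intervals. Our task is to bound the number of blocks on which $\Delta_S$ becomes much larger than $\varepsilon$.

**Step 1: every block moves.** Put $Q=\mathrm{Id}-P_S$. The function $\Delta_S$ depends only on $Qx$ and is coercive on the range of $Q$, so it has a minimizer $o$. Define

$$\rho=\Delta_S(o),\qquad s=\rho+\varepsilon,\qquad u_k=Q(x_k-o),\qquad r_k=\max(\|u_k\|,s).$$

Then

$$(Z_i-Z_j)(x_k)=(Z_i-Z_j)(o)+(A_i-A_j)u_k,\tag{11}$$

so $\Delta_S(x_k)\le3Gr_k$. Choose $\mu\in(0,1]$ with $\max_{i,j}\|(A_i-A_j)u\|\ge\mu\|u\|$ on the range of $Q$.

In a block $[a,b]$, any two elements of $S$ are linked by fewer than $M$ of the switches $\{i_k,i_{k+1}\}$. Adding the switching inequalities gives

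$$\rho\le\Delta_S(x_a)\le M\Big(\varepsilon+2G\max_{k\in[a,b]}\|u_k-u_a\|\Big).\tag{12}$$

By Eq. (11), each switch also satisfies $\|(A_{i_k}-A_{i_{k+1}})u_k\|\le s$. If $\|u_k\|\ge2Ms/\mu$ on the block, the same argument gives $\mu\le\mu/2+2GM\max_k\|\hat u_k-\hat u_a\|$. That is,

$$\max_{k\in[a,b]}\|\hat u_k-\hat u_a\|\ge\vartheta:=\mu/(4GM).\tag{13}$$

Apply Lemma 1 to the matrices $A_iQ$ with $\eta=\vartheta^2/(2^{M+5}N'^2)$, and fix the resulting cells and representatives. These matrices have the same projectors $P_I$. Since $P_I$ commutes with $Q$, their matrices $B_I$ are $\tilde B_I=QB_I$.

We will choose constants $R,\Gamma,\Theta>1$ and then $\kappa\le1/(R\Gamma)$, in this order. Constants written $C$ or $O(\cdot)$ do not depend on these four.

**Step 2: a reference sequence that rarely changes cell.** Given a base index $k_*$, let $\bar r_k$ be the maximum of $r_j$ over $j$ between $k_*$ and $k$, inclusive. We claim that the chain splits into boundedly many single steps and *windows* with the following property. For each $k_*$ in a window there are vectors $\tilde q_k$ whose cell changes at most $C$ times in the window, and

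$$\sum_{k=a}^{b-1}\|q_k-\tilde q_k\|\le\kappa\max(\bar r_a,\bar r_b)\tag{14}$$

for every subinterval $[a,b]$ on one side of $k_*$.

For type B, take a single window and $\tilde q_k=q_k$.

For type A, take windows with $\sum\alpha_k\le\tau_0\le1$. Greedy splitting needs at most $\beta/\tau_0+1$ windows and as many single steps. We have

$$Z_{i_k}(x_k)=Z_{i_k}(o)+B_S^T(x_k-o)+A_{i_k}u_k,\qquad B_S^T(x_{k+1}-x_k)=B_S^TB_Sq_k.$$

With $T=\pi B_S^TB_S\pi^T$, it follows for $k\ge k_*$ that

$$\zeta_k=\zeta_{k_*}+\sum_{j=k_*}^{k-1}\alpha_jT\nabla\ell(\zeta_j)+O(\bar r_k).$$

For $k<k_*$, the sum is replaced by $-\sum_{j=k}^{k_*-1}$.

Let $\xi$ solve $\dot\xi=T\nabla\ell(\xi)$ with $\xi(0)=\zeta_{k_*}$. By Assumption 1, the solution is global and jointly analytic in time and initial value. Put $t_k=\sum_{j<k}\alpha_j$ and $\xi_k=\xi(t_k-t_{k_*})$. The $\xi_k$ satisfy the same relation as the $\zeta_k$, with error $O(\sum\alpha_j^2)=O(\varepsilon)$. Hence

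$$\|\zeta_k-\xi_k\|\le C\bar r_k+C\tau_0\max_{j\text{ between }k_*\text{ and }k}\|\zeta_j-\xi_j\|.$$

For small $\tau_0$, taking maxima gives $\|\zeta_k-\xi_k\|\le2C\bar r_k$. Thus $\tilde q_k=\alpha_k\pi^T\nabla\ell(\xi_k)$ satisfies Eq. (14) once $\tau_0$ is small in terms of $\kappa$.

Finally, apply Gabrielov's theorem to each linear form evaluated at $\pi^T\nabla\ell(\xi(t))$, with $t\in[-1,1]$ and $\xi(0)\in\mathcal Z$. This bounds the number of cell changes independently of $\tau_0$, and proves the claim.

Fix a window and a base index $k_*$. Cut the window at $k_*$ and at the cell changes, into boundedly many *runs*. Steps 3 to 5 concern one run. Let $\bar q$ be the representative of its cell.

**Step 3: motion raises a potential.** For a tight $[a,b]$ in the run, put $I=I[a,b]$ and $\tilde q=\sum_{k=a}^{b-1}\tilde q_k$. Then $\tilde q$ lies in the cell, and Eqs. (9) and (14) give

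$$u_b-u_a=\tilde B_I\tilde q+O\big(\varepsilon+\kappa\max(\bar r_a,\bar r_b)\big).\tag{15}$$

Fix $i^\circ\in S$ and define $\Phi_k=\bar q\cdot\big(Z_{i_k}(o+u_k)-Z_{i^\circ}(o)\big)$. Then $|\Phi_k|\le Cr_k$. Tightness and Eq. (11) give

$$\Phi_b-\Phi_a=\bar q\cdot A_{i_a}Q(u_b-u_a)+O(\varepsilon).$$

By Lemma 1(a),

$$\bar q\cdot A_{i_a}Q\tilde B_I\tilde q=(\tilde B_I\bar q)\cdot(\tilde B_I\tilde q)\ge\nu\|\tilde B_I\tilde q\|,$$

where $\nu>0$ is at most half of every nonzero $\|\tilde B_I\bar q\|$.

Now let $[a,b]$ be a union of $l$ tight intervals in the run. Cut it once more at an index maximizing $\|u_k-u_a\|$, and sum over the pieces. This gives

$$\Phi_b-\Phi_a\ge\nu\max_{k\in[a,b]}\|u_k-u_a\|-Cl\big(\varepsilon+\kappa\max(\bar r_a,\bar r_b)\big).\tag{16}$$

**Step 4: regular intervals contain few blocks.** Call a subinterval of the run *regular* if $r_k\ge Rs$ and $r_k\ge\bar r_k/\Gamma$ throughout it.

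On a tight part of a regular interval, Eqs. (8) and (11) give $\|u_k-P_Iu_k\|\le Cs\le C\|u_k\|/R$. The error in Eq. (15) is at most $(C/R)\max(\|u_a\|,\|u_b\|)$, because $\kappa\Gamma\le1/R$. Hence, for large $R$, Lemma 1(b) applies with parameter $C/R$ to the endpoints of consecutive tight parts.

Suppose that a regular interval contains $p$ consecutive blocks, and that $R\ge2M/\mu$. Split each block into at most $N'$ tight parts, and cut once more where the maximum in Eq. (13) is attained. There are at most $2N'p$ parts. By Cauchy–Schwarz, each block contributes at least $\vartheta^2/N'$ to the sum in Lemma 1(b). By the choice of $\eta$,

$$p\,\frac{\vartheta^2}{N'}\le2^{M+2}+p\,\frac{\vartheta^2}{4N'}+\frac{Cp}{R}.$$

Fix $R$ so large that this forces $p\le N_0:=2^{M+3}N'/\vartheta^2$. Every regular interval is then a union of at most $N_1=(N_0+1)N'$ tight intervals.

**Step 5: few blocks contain large records.** Call $k$ a *record* if $r_k=\bar r_k$. Call it a *large record* if also $r_k>K_0\varepsilon$, where $K_0=\Gamma R(\Theta+1)$. Since $\bar r_k$ is monotone on the run, the run consists of an inner interval, where $\bar r_k<\Gamma Rs$, and an outer interval, where $\bar r_k\ge\Gamma Rs$.

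*The outer interval.* Call $k$ *deep* if $r_k<\bar r_k/\Gamma$. We show that no record lies between two deep indices $a<b$.

Suppose that one does, and let $r^*=\max_{[a,b]}r_k$ be attained at $k'$. Because $[a,b]$ contains a record, $r^*=\max(\bar r_a,\bar r_b)$. Hence $r_a,r_b<r^*/\Gamma$. Let $a'<k'<b'$ be the indices nearest to $k'$ with $r_k<r^*/\Gamma$. Then $[a'+1,b'-1]$ is regular, so $[a',b']$ is a union of at most $N_1+2$ tight intervals. Both $\varepsilon$ and $\kappa r^*$ are at most $r^*/\Gamma$, so Eq. (16) yields

$$Cr^*/\Gamma\ \ge\ \Phi_{b'}-\Phi_{a'}\ \ge\ \nu(1-1/\Gamma)r^*-C(N_1+2)r^*/\Gamma.$$

Fix $\Gamma$ so large that this is impossible.

The records of the outer interval therefore lie before its first deep index or after its last one. These two sets are regular intervals. If there is no deep index, the whole outer interval is regular.

*The inner interval.* If $\rho\le\Theta\varepsilon$, it contains no large record. Suppose that $\rho>\Theta\varepsilon$, so that $s\le2\rho$. By Eqs. (12) and (16), each block in the inner interval raises $\Phi$ by at least

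$$\frac{\nu}{2G}\Big(\frac\rho M-\varepsilon\Big)-CN'(\varepsilon+2\kappa\Gamma R\rho)\ \ge\ \frac{\nu\rho}{4GM},$$

once $\Theta$ is fixed large enough and $\kappa$ small enough. Since $|\Phi_k|\le C\Gamma R\rho$ there, the inner interval contains boundedly many consecutive blocks.

Now split the whole window greedily into blocks and a remainder. This splitting does not depend on $k_*$. An interval meets at most two of these blocks without containing them. Summing over the runs, we obtain a constant $N_2$ such that, *for every choice of $k_*$*, at most $N_2$ blocks contain a large record.

**Step 6: from records to all blocks.** The *height* of a block is the maximum of $r_k$ on it. Call a block *high* if its height exceeds $K_0\varepsilon$. Arrange the high blocks in a binary tree. The root is a highest one, and the two subtrees are built recursively from the high blocks to its left and to its right.

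Take any node and choose $k_*$ in its block. Each ancestor is at least as high as every block from that node up to the ancestor in time, because such blocks are either its descendants or not high. Thus each ancestor contains a large record. Every node therefore has at most $N_2$ ancestors, and there are fewer than $2^{N_2+1}$ high blocks.

Each high block, and the remainder, is a union of at most $N'$ tight intervals. The other blocks form at most $2^{N_2+1}$ intervals on which $\Delta_S(x_k)\le3GK_0\varepsilon$, so these intervals are $3GK_0$-tight. Summing over the windows completes the induction. ∎

## Appendix B. Proof of Theorem 1

**The attack is a chain.** Define

$$Z_\sigma=\big(z^\sigma,\ (h_e^\sigma)_e,\ ((2\sigma_e-1)h^\sigma_e)_e\big),\qquad Z=\big(z,\ (h_e)_e,\ (|h_e|)_e\big).$$

The linear parts $A_\sigma$ depend only on the weights. The map $Z$ is continuous and equals $Z_\sigma$ on $\Omega_\sigma$, by induction over the neurons. Hence it is $G$-Lipschitz, and

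$$\|Z_{\sigma(x_{k+1})}(x_k)-Z_{\sigma(x_k)}(x_k)\|\le2G\|x_{k+1}-x_k\|.\tag{17}$$

Also $\|z(x_{k+1})-z(x_k)\|\le\alpha G^2\|\nabla\ell(z(x_k))\|$. Since $\nabla\ell$ is Lipschitz, Grönwall's inequality keeps $z(x_k)$ in a fixed ball. The attack is thus an $\varepsilon$-chain of type A with $\varepsilon=C\alpha$. Take the intervals of Lemma 2 as the phases.

**The two definitions of $P_I$ agree.** Fix a vector $v$ and put $D_e^\sigma=\nabla h_e^\sigma\cdot v$.

Suppose that $A_\sigma v$ is independent of $\sigma\in I$. Then so are $D_e^\sigma$ and $(2\sigma_e-1)D_e^\sigma$. This forces $D^\sigma_e=0$ for $e\in E(I)$.

Conversely, suppose that $v$ satisfies Eq. (3) for one $\sigma\in I$. If $\sigma_{e'}D_{e'}^\sigma$ is independent of $\sigma\in I$ for all neurons $e'$ before $e$, then so is $D_e^\sigma$. So is $\sigma_eD_e^\sigma$, because either the gate is constant on $I$ or $D_e^\sigma=0$. By induction, $A_\sigma v$ is independent of $\sigma\in I$. In particular, so is $J_\sigma P_I$.

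**(i)** Choose $\sigma'\in I$ that differs from $\sigma(x_k)$ at $e$. Tightness bounds both $|h_e(x_k)-h_e^{\sigma'}(x_k)|$ and $|h_e(x_k)+h_e^{\sigma'}(x_k)|$ by $C\alpha$. Hence $|h_e(x_k)|\le C\alpha$.

**(ii)** In a phase, tightness gives $z(x_k)=z^\sigma(x_k)+O(\alpha)$. Together with $PJ_{\sigma(x_k)}^T=PJ_\sigma^T$ and Eq. (9), this yields

$$Pg_{x_k}=P\nabla L^\sigma(x_k)+O(\alpha),\qquad x_k-x_a=\alpha\sum_{j=a}^{k-1}Pg_{x_j}+O(\alpha).\tag{18}$$

Let $F_j$ be the field $P\nabla L^\sigma$ of the phase containing step $j$. Summing Eq. (18) over at most $N$ phases gives $x_k=x+\alpha\sum_{j<k}F_j(x_j)+O(\alpha)$. The sequence $\bar x_k$ satisfies this identity without error. The fields $F_j$ are uniformly Lipschitz, so Grönwall's inequality proves (ii).

**(iii)** Put $y_k=P(x_k-x_a)=x_k-x_a+O(\alpha)$ and $\bar H=PH_{x_a}P$. By Eq. (18) and Taylor's theorem,

$$Pg_{x_k}=Pg_{x_a}+\bar Hy_k+\epsilon_k,\qquad\|\epsilon_k\|\le C\alpha+C_3d_k^2.\tag{19}$$

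Here $C_3$ is proportional to the supremum of the third derivative of $\ell$ on a fixed ball. Since $y_{k+1}=y_k+\alpha Pg_{x_k}$ and $y_a=0$,

$$y_k=\alpha\sum_{j=a}^{k-1}(\mathrm{Id}+\alpha\bar H)^{k-1-j}(Pg_{x_a}+\epsilon_j).$$

The matrix powers have norm at most $\exp(\beta\|\bar H\|)$. Summing the geometric series in the basis $v_i$ gives the first formula in Eq. (4). Substituting into Eq. (19) gives the second. ∎

## Appendix C. Proof of Theorem 2

**Lemma 3 (Tracking by an ascent polygon).** *For a scalar score there are $N,K$, depending only on the weights, such that for all biases and each $x$ there is $\alpha_0>0$ with the following property. Suppose that*

$$x_0=x,\qquad x_{k+1}=x_k+q_kw_{\sigma(x_k)},\qquad0<q_k\le\alpha\le\alpha_0,$$

*and put $s_k=\sum_{j<k}q_j$. For each $s^*\ge s_m$, some ascent polygon on $[0,s^*]$ with at most $N$ segments satisfies $\|x_k-Y(s_k)\|\le K\alpha$ for all $k\le m$.*

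*Proof.* Continue the sequence with $q_k=\alpha$ until $\sum q_k\ge s^*+1$. By Eq. (17), it is a $C\alpha$-chain of type B. Lemma 2 gives at most $N$ phases.

Let phase $j$ be $[a,b]$, with state set $I_j$ and duration $\tau_j=s_b-s_a$. Put $\bar w_j=P_{I_j}w_\sigma$ for $\sigma\in I_j$. For $k\in[a,b]$, $\sigma\in I_j$ and every neuron $e$, Eq. (9) and tightness give

$$x_k=x_a+(s_k-s_a)\bar w_j+O(\alpha),\qquad(2\sigma_e-1)h_e^\sigma(x_k)\ge|h_e(x_k)|-C\alpha\ge-C\alpha.\tag{20}$$

The mean velocity $(x_b-x_a)/\tau_j$ lies in $\operatorname{conv}\{w_\sigma:\sigma\in I_j\}$. If $\bar w_j$ does not, then its distance from this hull is one of finitely many positive numbers, and Eq. (20) forces $\tau_j=O(\alpha)$. Delete all such phases and renumber the others.

Consider the following linear system in unknown durations $\tau^*$:

$$\tau_j^*\ge0,\qquad y_{j-1},y_j\in\Omega_\sigma\ \text{ for all }\sigma\in I_j,\qquad\text{where }y_j=x+\sum_{i\le j}\tau^*_i\bar w_i.\tag{21}$$

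By Eq. (20), the observed durations violate its inequalities by at most $C\alpha$. There are finitely many lists $(I_j)$ of length at most $N$. The matrix of each system depends only on the weights and the list.

By Farkas' lemma, the violation of an infeasible linear system is bounded away from zero. For fixed biases and $x$, we may therefore choose $\alpha_0$ so small that our system is feasible. Hoffman's bound then gives a solution with $\|\tau^*-\tau\|\le C\alpha$, where $C$ depends only on the weights.

The sets $\Omega_\sigma$ are convex, so $\tau^*$ defines an ascent polygon. For small $\alpha_0$, its duration is at least $s^*$. Each of the at most $N$ original durations has changed by $O(\alpha)$, so Eq. (20) gives $\|x_k-Y(s_k)\|\le K\alpha$. ∎

*Proof of Theorem 2.* For both losses, $0<\ell'\le1$ and $\log\ell'$ is 1-Lipschitz. Take $\alpha_0\le1$, and apply Lemma 3 with $q_k=\alpha\ell'(z(x_k))$ and $s^*=\beta$. For the margin loss, $s_k=k\alpha$ and $X=Y$, which proves the error bound.

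For cross-entropy, the inverse of the clock $s(t)$ is

$$t(s)=\int_0^s\frac{ds'}{\ell'(z(Y(s')))}.$$

For $s'\in[s_k,s_{k+1}]$, we have $z(Y(s'))=z(x_k)+O(\alpha)$. Hence $t(s_{k+1})-t(s_k)=\alpha+O(\alpha^2)$, and so $t(s_k)=k\alpha+O(\alpha\beta)$. Since $t'\ge1$, it follows that $|s_k-s(k\alpha)|=O(\alpha\beta)$. The polygon is $G$-Lipschitz, which proves Eq. (5).

On segment $j$, we have $dz/ds=w_\sigma\cdot\bar w_j=\|\bar w_j\|^2$. Therefore $d\phi(z)/dt=\|\bar w_j\|^2$. If $\bar w_j\ne0$, the variable $s$ advances by $(z_j-z_{j-1})/\|\bar w_j\|^2$. This proves Eq. (6).

Finally, let a subsequence of $\delta^{(m)}$ converge, with $\beta$ fixed. Pass to a further subsequence on which the list $(I_j)$ is constant and the durations converge. The conditions (21) are closed, so the polygons converge uniformly to an ascent polygon. Their clocks converge too, and Eq. (5) identifies the limit. ∎

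## Appendix D. Proofs of the corollaries

*Corollary 1.* The $\ell_2$ attack is Eq. (2) with step sizes $\alpha_k=\alpha/\|g_{x_k}\|\le\alpha/g_0$, whose sum is at most $\beta/g_0$. Lemma 2 allows variable steps, and the proofs of Theorem 1(i) and (ii) go through with $\alpha_j$ inside the sums. For the losses of Theorem 2, the step is $q_kw_{\sigma(x_k)}$ with $q_k\le\alpha/\min\{\|w_\sigma\|:w_\sigma\ne0\}$, so Lemma 3 applies. ∎

*Corollary 2.* By Eq. (6), the final score $z^*=z(X(\beta))$ satisfies $\phi(z^*)=\phi(z_0)+\mathcal E$. Put $\omega=\exp(-z^*)$. Then $\omega\exp\omega=\exp(-\phi(z^*))$, so $\omega=W(\exp(-\phi(z_0)-\mathcal E))$ and $\ell'(z^*)=1/(1+\omega)$. Eq. (7) now follows from Eq. (5), because $z$ and $\log\ell'$ are Lipschitz. ∎
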